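# Source Estimation from One Snapshot under Decaying Diffusion Rates: Expanders and Cayley Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Woo and Choi studied a Susceptible–Infected model whose diffusion rate decays with the graph distance from the source, and analyzed source detection on regular trees. We prove guarantees for known bounded-degree networks with cycles, when the observation time is unknown. Our main result concerns a class of slow decays that contains all power laws and stretched exponentials. Consider any expander of minimum degree at least three in which a fixed fraction of the nodes is still uninfected. With probability tending to one as the outbreak grows, one snapshot gives the exact distance from the source to all but a vanishing fraction of the infected nodes. At a constant rate this is impossible, for the worst-case source, on every bounded-degree graph. On Cayley graphs of infinite torsion-free groups we recover the source itself. Slow decay suffices when the group has exponential growth, and exponential decay with any base suffices if and only if the group is not $\mathbb Z$. For power laws, only a compact range for the exponent needs to be known.

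**Keywords:** information source detection; decaying diffusion rate; expander; Cayley graph; first-passage percolation

## 1. Introduction

A rumor or a computer virus is usually noticed only after it has reached many nodes, so its origin has to be inferred from a snapshot of the infected set. When the diffusion rate is constant, Shah and Zaman [2,3] showed that the limiting detection probability of the Maximum Likelihood Estimator on a regular tree is at most $1-\ln 2$.

Woo and Choi [1] let a node at distance $h$ from the source transmit at rate $\lambda_0p^{-h}$. They obtained limiting detection probability one on the $d$-regular tree when $d\ge3$ and $p\ge d-1$. Their simulations suggest that decay also helps on networks with cycles. They left open both the analysis of such networks and the analysis of heavy-tailed decay, such as a power law.

Their argument compares the sizes of independent, identically distributed branches, and a general network has no such branches. We use rare local patterns instead. Occasionally the infection runs along a long path while all the neighbors of that path stay uninfected. At the tip of such a path, the relative frequency of forks and chains measures how fast the rate is decaying there. The earlier history of the outbreak biases this measurement, but the bias can be cancelled to any fixed order. Under slow decay, the measurement then determines the distance to the source.

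Our contributions, all for graphs of bounded degree, are as follows.

- First, we consider slow decay on an arbitrary expander of minimum degree at least three. As long as a fixed fraction of the network is uninfected, we recover the exact distance from the source to almost every infected node (Theorem 1). The graph may have many short cycles and no symmetry. Without decay, no estimator achieves this for all sources (Proposition 1).
- Second, we consider exponential decay with any $p>1$. We recover the source whenever its ball at the scale of the outbreak differs from every other ball of that radius in sufficiently many nodes. A fixed power of the radius is enough (Theorem 2).
- Third, we treat Cayley graphs of infinite torsion-free groups. Slow decay gives exact recovery if the growth is exponential. Under exponential decay, $\mathbb Z$ is the only such group on which exact recovery fails (Theorem 3).
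- Finally, we show that the slow-decay results persist for a power law whose exponent is hidden in a known compact interval, and we estimate that exponent (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the model and the estimator, Section 4 states the results, and Section 5 proves them. Sections 6 and 7 discuss limitations and conclude. The lemmas are proved in Appendix A.

## 2. Related Work

We group the closest work into three categories. A broad survey is given in [4].

**(i) Source estimation on trees.** Shah and Zaman [2,3] analyzed rumor centrality on regular, geometric and random trees with identically distributed delays. Khim and Loh [5] constructed confidence sets on regular trees. The model studied here, and the observation that decay can make detection certain, are due to Woo and Choi [1]. We do not use their theorems.

**(ii) Networks with cycles.** For the discrete-time independent cascade model, Zhu and Ying [6] proved exact recovery on Erdős–Rényi graphs with at least logarithmic mean degree, for a restricted range of times. Berenbrink et al. [7] found phase transitions for that model on trees and asked for results on networks with cycles. Our guarantees concern the continuous-time model and hold for every member of deterministic classes of graphs.

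**(iii) Growth with position-dependent rates.** Exponentially varying rates on trees go back to Aldous and Shields [8] and to Barlow, Pemantle and Perkins [9]. Bubeck and Gwynne [10] proved shape theorems for power-law rates on lattices. These papers describe the growth from a known source.

We borrow several general ideas. Building an estimator from antisymmetric pairwise scores follows the testing approach of Le Cam and Birgé, as developed in [11]. Our cancellation of Taylor coefficients is a form of Richardson extrapolation, and forcing a local pattern is the finite-energy argument of percolation theory. Identifying a node by its distances is the idea behind metric dimension [12].

## 3. Model and Estimator

Let $G=(V,E)$ be a connected simple graph with at least two nodes, finite or infinite, with degrees at most $\Delta$, where $\Delta\ge2$. Write $d$ for graph distance and $B(x,r)$ for closed balls. A *profile* is a positive nonincreasing sequence $(\lambda_h)_{h\ge0}$. Let $v^*$ be the source, and put
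$$\lambda^u(x)=\lambda_{d(u,x)},\qquad \mu(x)=1/\lambda^{v^*}(x).$$

Each directed edge $(x,x')$ *rings* at the times of an independent Poisson process of rate $\lambda^{v^*}(x)$. A ring infects $x'$ if $x$ is infected. Only $v^*$ is infected at time zero, and $T(x)$ denotes the infection time of $x$. The *delay* of $(x,x')$ is the time from $T(x)$ to the next ring of that edge. The delays are independent exponential variables.

An estimator sees $G$, the profile, and the snapshot $I=\{x:T(x)\le t\}$. The time $t$ is deterministic and unknown. Put $N=|I|$ and
$$R=\max\Big\{r:\sum_{h<r}\lambda_h^{-1}\le t\Big\},$$
so that $R\to\infty$ as $t\to\infty$.

Positive constants $c,C$ may change from line to line. They depend on $\Delta$, the profile, and the parameters $\eta,\ell$ when these appear. They do not depend on $v^*$ or $t$, and they depend on $G$ only in Theorem 3. In proofs we may assume that $R$ is large.

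**Lemma 1.** *There are $c_0>0$ and an integer $C_0$, depending only on $\Delta$, with the following property. Put $R_-=\lfloor c_0R\rfloor$ and $R_+=C_0R$. With probability at least $1-Ce^{-cR}$, the ball $B(v^*,R_-)$ is infected by time $t/2$, and $I\subseteq B(v^*,R_+)$.*

For comparison, we record what happens without decay.

**Proposition 1.** *Let $\lambda_h\equiv1$, $t\ge1$ and $u\in V$. Consider any rule that guesses, from $I$ and $t$, the distance of each infected node from the source. For some source in $B(u,1)$, the rule errs on at least $N/(4\Delta)$ nodes with probability at least $c(\Delta)>0$.*

**Definition 1 (Slow decay).** Put $g_h=\log(\lambda_h/\lambda_{h+1})$. The decay is *slow* if there are $a\in(0,1]$ and $A\ge1$ such that
$$g_h\le h^{-a}\quad\text{and}\quad g_h-g_{h+1}\ge h^{-A}\qquad\text{for all large }h.$$
We then set $\varepsilon=a/10$.

Examples are $(1+h)^{-q}$ with $q>0$, $\exp(-h^q)$ with $0<q<1$, and $1/\log(h+2)$.

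**Probes.** A *probe of length $m$* consists of an induced path $z=x_{-m},\dots,x_0,\dots,x_J$ and one further node $y$. The node $y$ is adjacent to $x_0$, possibly to $x_1$ or $x_2$, and to no other node of the path. The constant $J$ comes from Lemma 2.

```
                           y
                           |
 z --- o --- ... --- o --- x_0 --- x_1 --- ... --- x_J
door                      pivot
```

The *interior* $U$ consists of all these nodes except the door $z$. The *wall* $W$ consists of the nodes outside $U\cup\{z\}$ that have a neighbor in $U$. The *body* is $U\cup W\cup\{z\}$.

Given positive rates $\alpha$ on $U\cup\{z\}$, start with only $z$ infected. Let only $(z,x_{-m+1})$ and the edges with tail in $U$ ring, and kill the process when a wall node would be infected. Let $Q_r^\alpha$ be the resulting sub-probability law of the infected set $\xi\subseteq U$ at time $r$.

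**Lemma 2.** *For each $\Delta$ and integer $b\ge1$ there are $J,K,m_0$ with the following property. Take a probe of length $m\ge m_0$ in a graph with degrees in $[3,\Delta]$. Let $\alpha,\beta$ be rate functions, each varying by at most a factor two, such that*
$$\max_{i\in\{0,2\}}\left|\log\frac{\alpha(x_i)}{\alpha(x_1)}-\log\frac{\beta(x_i)}{\beta(x_1)}\right|\ge m^{-b}.\tag{1}$$
*Then there is a function $f$ with $|f(\xi)|\le\mathbf 1\{x_0\in\xi\}$ such that, for every $r>0$,*
$$Q^\alpha_r(f)\ge\left(\frac{\min\{r\alpha(x_1),1\}}{m}\right)^{K}Q_r^\alpha(x_0\in\xi),\tag{2}$$
*and the same holds with $(\beta,-f)$ in place of $(\alpha,f)$. The same $f$ works if either rate function is multiplied by a constant and perturbed by relative errors at most $m^{-b-1}$.*

The essential point is that the sign in (2) does not depend on $r$.

**Estimator.** Suppose that the decay is slow and the degrees lie in $[3,\Delta]$. Let $D$ be the diameter of $I$ in $G$, and put
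$$M=\lceil D^\varepsilon\rceil,\qquad L=4M,\qquad b=\lceil 2A/\varepsilon\rceil .$$
We assume that $D$ is large; otherwise the output is arbitrary. Definition 1 gives
$$d(u,x)\ge\sqrt D\ \Longrightarrow\ \lambda^u\text{ varies by at most a factor two on }B(x,20M).\tag{3}$$

A node $x$ is a *witness* for a pair $\{u,v\}$ if $d(u,x)$ and $d(v,x)$ are different and both lie in $[\sqrt D,3D]$. Say that $d(u,x)<d(v,x)$. Let $\sigma_x$ consist of the last $3M$ edges of a fixed geodesic from $u$ to $x$.

Every node of $\sigma_x$ is closer to $u$ than to $v$. Hence, along its edge from distance $h$ to distance $h+1$ from $u$, $\log\lambda^u$ decreases by $g_h$, while $\log\lambda^v$ decreases by at most $g_{h+1}$. The discrepancy is at least
$$g_h-g_{h+1}\ge(3D)^{-A}\ge M^{-b}.\tag{4}$$

We attach one probe to each node $z\notin\sigma_x$ that is adjacent to $\sigma_x$. The neighbors of a node on a geodesic lie among three consecutive nodes. So $z$ and the longer side of $\sigma_x$ form an induced path $z=w_0,w_1,\dots$ with at least $M+J+2$ edges. Choose a neighbor $y\notin\sigma_x$ of $w_{M+2}$, and let $w_m$ be the first neighbor of $y$ on this path. This gives a probe with pivot $w_m$, length $m\in[M,M+2]$ and body inside $B(x,L)$.

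By (3) and (4), Lemma 2 applies with $\alpha=\lambda^u$ and $\beta=\lambda^v$. The probe contributes
$$\mathbf 1\{W\cap I=\emptyset\}\,f(I\cap U)$$
to a score $S(u,v)$, and the opposite amount to $S(v,u)$. Sum over all probes of all witnesses, set $S(u,u)=0$, and define
$$\hat v\in\arg\max_{u\in I}\ \min_{v\in I}S(u,v).\tag{5}$$
Each $f$ comes from a triangular system of bounded size. On a finite graph, (5) therefore takes polynomially many arithmetic operations in $|V|$.

## 4. Main Results

### 4.1. Probability of Correct Detection

For $0<\eta<1$, call $G$ an *$\eta$-expander* if every finite set $X$ with $|X|\le|V|/2$ has at least $\eta|X|$ neighbors outside $X$. Infinite graphs are allowed, so every nonamenable graph of bounded degree is an $\eta$-expander for some $\eta$.

**Theorem 1.** *Let $G$ be an $\eta$-expander with degrees in $[3,\Delta]$, let the decay be slow, and fix $\ell\ge0$. With probability at least $1-Ce^{-cR}$, the following hold.*

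*(a) If $N\le(1-\eta)|V|$, then $d(\hat v,x)=d(v^*,x)$ for all but $CNR^{-\varepsilon}$ of the nodes $x$ within distance $\ell$ of $I$.*

*(b) Suppose also that $N\ge\eta|V|$, and that for every $v\ne v^*$ at least $\eta|V|$ nodes $x$ satisfy $d(v,x)\ne d(v^*,x)$. Then $\hat v=v^*$.*

Exact recovery needs some further condition, as in (b). An expander can contain two nodes with the same neighbors, and they cannot be told apart once both are infected.

Theorem 1 follows from a statement that needs no expansion. The *front* $F$ is the set of nodes $x$ such that

- **(F1)** no node of $B(x,L)$ is infected by time $t-M^3\mu(x)$;
- **(F2)** some node of $B(x,L+1)$ is infected by time $t-\mu(x)/M$.

**Proposition 2.** *Let $G$ have degrees in $[3,\Delta]$ and let the decay be slow. With probability at least $1-Ce^{-cR}$, either $I=V$, or $d(\hat v,x)=d(v^*,x)$ for all but $\exp(R^{1-\varepsilon/3})$ nodes $x\in F$.*

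The exponential decay of [1] has constant $g_h$, so it needs a different estimator. Put $\operatorname{vol}(r)=\max_x|B(x,r)|$.

**Theorem 2.** *Let $\lambda_h=\lambda_0p^{-h}$ with $p>1$, and put $\gamma=\min\{1,\log p/\log\Delta\}$. There are an estimator $\tilde v$ and an integer $\rho=\rho(t)\in[R,R+C]$ with the following property. Write $n(v)=|B(v^*,\rho)\setminus B(v,\rho)|$. If $n(v)\ge C\log(\rho\operatorname{vol}(\rho))$ for all $v\ne v^*$, then*
$$P(\tilde v\ne v^*)\le CR^{-2}+2\sum_{v\in B(v^*,R_+)\setminus\{v^*\}}e^{-c\,n(v)^\gamma}.\tag{6}$$
*In particular, the error probability is $O(R^{-2})$ if $n(v)\ge CR^{1/\gamma}$ for all $v\ne v^*$.*

On a regular tree of degree at least three, this gives limiting detection probability one for every $p>1$. The geometric conditions hold much more widely.

**Theorem 3.** *Let $G$ be the Cayley graph of an infinite torsion-free group $\Gamma$ with respect to any finite generating set.*

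*(a) If $\Gamma$ has exponential growth and the decay is slow, then $P(\hat v\ne v^*)\le Ce^{-cR}$.*

*(b) Let $\lambda_h=\lambda_0p^{-h}$ with $p>1$. There is an estimator whose detection probability tends to one for every source if and only if $\Gamma\not\cong\mathbb Z$.*

### 4.2. Decaying Parameter Estimation

**Theorem 4.** *Let $\lambda_h=\lambda_0(1+h)^{-q^*}$, where $\lambda_0$ and $q^*$ are unknown and $q^*$ lies in a known interval $[q_1,q_2]\subset(0,\infty)$. There is an estimator $(\hat v,\hat q)$ for which Theorems 1 and 3(a) hold with $\varepsilon=1/20$. It also satisfies $|\hat q-q^*|\le C/R$, with the same probability bound and, for expanders, under the same proviso $N\le(1-\eta)|V|$.*

## 5. Proof of Results

We use a standard counting bound. Let $Z_k$ count the occurrences among the first $k$ events of an adapted sequence. If every conditional probability is at most $\pi$, then $\exp(Z_k-2\pi k)$ is a supermartingale. If every one is at least $\pi$, then $\exp(\pi k/2-Z_k)$ is a supermartingale. In these two cases, respectively, the maximal inequality gives
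$$Z_k\le2\pi k+\Lambda\ \text{ for all }k,\qquad\text{or}\qquad Z_k\ge\pi k/2-\Lambda\ \text{ for all }k,\tag{7}$$
with probability at least $1-e^{-\Lambda}$.

### 5.1. Proof of Proposition 1

For each source in $B(u,1)$, the infected set at time one equals $B(u,1)$ with probability at least $c(\Delta)$. Given this event, the law of $I$ is the same for all these sources.

For every such $I$, some neighbor $v$ of $u$ is closer than $u$ to at least $(N-1)/\Delta\ge N/(2\Delta)$ infected nodes. The guesses are therefore wrong on at least $N/(4\Delta)$ nodes for source $u$ or for source $v$. So for one of the at most $\Delta+1$ sources, this happens with conditional probability at least $1/(\Delta+1)$. ∎

### 5.2. Proof of Proposition 2

On the event of Lemma 1, either $I=V$ or $R_-\le D\le2R_+$. Fix an integer $D$ in this range and a node $v\in B(v^*,R_+)$. Define $M$, $F$ and the score from this fixed integer. We show that, outside an event of probability $\exp(-cD^{1+\varepsilon/2})$,
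$$S(v^*,v)\ge e^{-CM^4}\,\#\{\text{witnesses for }\{v^*,v\}\text{ in }F\}-\mathcal E,\qquad \mathcal E=\exp(CD^{1-\varepsilon/2}).\tag{8}$$
There are at most $e^{CR}$ choices of $(D,v)$, so a union bound then gives (8) for all of them.

Call a probe *sealed* if its door is infected and its wall is uninfected at time $t$. No body contains the source, so unsealed probes contribute zero. The *age* of a sealed probe of a witness $x$ is $(t-T(z))/\mu(x)$. We write $Q_r$ for the killed law under the true rates.

**Lemma 3.** *Take finitely many probes with disjoint bodies that avoid $v^*$. Condition on $\min\{T(w),t\}$ for all $w$ outside their interiors. Then the sets $I\cap U$ of the sealed probes are independent, with laws $Q_r/Q_r(1)$, where $r=t-T(z)$.*

**Step 1: concentration of the score.** Each body meets at most $e^{CM}$ others. Partition the probes into $e^{CM}$ classes with disjoint bodies, and apply Lemma 3 to each class.

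Put $\omega=\exp(-D^{1-\varepsilon/2})$. A sealed probe of age less than $\omega$ has an infected pivot with conditional probability at most $2(2\omega)^M$. There are at most $e^{CD}$ probes. So, outside an event of probability $\exp(-cD^{1+\varepsilon/2})$, all such probes contribute zero.

Let $X$ be the contribution of a sealed probe of age at least $\omega$, and let $\bar X=Q_r(f)/Q_r(1)$ be its conditional mean. Put $\theta=(\omega/(2M+4))^K$. By (2), we have $\bar X\ge\theta\,E[X^2]$, with conditional expectations here and in the next display. Since $|X|\le1$,
$$E[e^{-\theta X/2}]\le1-\tfrac12\theta\bar X+\tfrac14\theta^2E[X^2]\le e^{-\theta\bar X/4}.$$
Markov's inequality in each class gives, with probability at least $1-e^{CM-D^2}$,
$$\sum X\ge\tfrac12\sum\bar X-2e^{CM}D^2/\theta.\tag{9}$$
The sums run over the sealed probes of age at least $\omega$, and every $\bar X$ is nonnegative.

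If the age lies in $[1/(2M),M^3]$, then $Q_r(x_0\in\xi)\ge(c/M^2)^m e^{-CM^4}$. To see this, require the $m$ edges from door to pivot to ring in order within time $\mu(x)/(2M)$, and forbid all rings into the wall. By (2), such a probe has
$$\bar X\ge e^{-CM^4}.\tag{10}$$

**Step 2: front nodes produce sealed probes.** For a witness $x$, define the stopping time
$$t_x=\max\Big\{t-M^3\mu(x),\ \min_{w\in B(x,L+1)}T(w)\Big\}.$$
Call $x$ *armed* if $t_x\le t-\mu(x)/M$ and $B(x,L)$ is uninfected at time $t_x$. Every witness in $F$ is armed, by (F1), (F2) and the fact that infection first enters $B(x,L+1)$ at distance $L+1$.

When $x$ is armed, choose an infected node of $B(x,L+1)$ and a shortest path from it to $\sigma_x$. Stop this path at its last node $z$ before $\sigma_x$, and consider the probe of $x$ with door $z$.

The stopped path avoids the wall of this probe. Indeed, its nodes other than $z$ are at distance at least two from $\sigma_x$. The only wall nodes this far from $\sigma_x$ are neighbors of $y$, at distance exactly two. The only path node at distance two is adjacent to $z$, and $z$ is far from $y$.

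Say that $x$ *succeeds* if both of the following occur:

- the edges of the stopped path ring in order during $(t_x,t_x+\mu(x)/(2M)]$;
- no edge into the wall rings during $(t_x,t]$.

These requirements concern disjoint sets of $O(M)$ directed edges inside $B(x,3L)$. By (3), success has conditional probability at least $e^{-CM^4}$. It produces a sealed probe with age in $[1/(2M),M^3]$.

Partition the witnesses into $e^{CM}$ classes with mutual distances greater than $6L$, and fix a class. When one of its nodes $x$ is armed, continue the edges inside $B(x,3L)$ with fresh Poisson processes, and reveal these processes in full. By the strong Markov property, the law of the diffusion is unchanged. The identity of the next armed node, its arming time and the state at that time are independent of its own fresh processes.

Hence (7) applies to the successes in order of arming, with ties broken by a fixed rule. Summing over the classes gives, with probability at least $1-e^{CM-D^2}$,
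$$\#\{\text{successes}\}\ge e^{-CM^4}\#\{\text{armed witnesses}\}-e^{CM}D^2.$$
Together with (9) and (10), this proves (8).

**Step 3: the estimator.** By (5) and (8),
$$-S(v^*,\hat v)=S(\hat v,v^*)\ge\min_{v\in I}S(\hat v,v)\ge\min_{v\in I}S(v^*,v)\ge-\mathcal E.$$
Applying (8) with $v=\hat v$ shows that $F$ contains at most $2e^{CM^4}\mathcal E$ witnesses for $\{v^*,\hat v\}$.

Every front node is within distance $D+L+1\le3D$ of both $v^*$ and $\hat v$. If its two distances differ, it is either a witness or within distance $\sqrt D$ of one of them. Since $M^4\le CD^{0.4}$, the number of such nodes is at most
$$2e^{CM^4}\mathcal E+2\Delta^{\sqrt D+1}\le\exp(R^{1-\varepsilon/3}).\qquad∎$$

### 5.3. Proof of Theorem 1

We work on the event of Lemma 1 and assume $N\le(1-\eta)|V|$. Put $\eta'=\eta^2/\Delta$. Every $X\subseteq I$ has at least $\eta'|X|$ outside neighbors; when $|X|>|V|/2$, this follows by applying expansion to the complement. In particular,
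$$N\ge|B(v^*,R_-)|\ge(1+\eta')^{R_-}.\tag{11}$$

Call an infected node $w$

- *deep* if $B(w,M)\subseteq I$;
- *sluggish* if one of its outgoing delays exceeds $M^{3/2}\mu(w)$;
- *late* if $T(w)>t-2\mu(w)/M$.

Applying expansion $M$ times shows that at most $(1+\eta')^{-M}N$ nodes are deep.

For the other two counts, fix $D$ and reveal the outgoing delays of each node when it is infected. A node is sluggish with conditional probability at most $\Delta e^{-M^{3/2}}$. The node that infects a late node has an outgoing delay in an interval determined by its own infection time. Since $\lambda_h/\lambda_{h+1}$ is bounded, this has conditional probability at most $C/M$.

Apply (7) with $\Lambda=D^2$ and take a union bound over $D$. With probability at least $1-Ce^{-cR}$, there are at most $2\Delta e^{-M^{3/2}}N+D^2$ sluggish nodes and at most $CN/M+\Delta D^2$ late nodes.

Let $x$ be within distance $\ell$ of an infected node that is neither deep nor late, and suppose that $B(x,10M)$ contains no sluggish node. We claim that $x\in F$. An uninfected node lies within distance $2M$ of $x$. So $d(v^*,x)\ge\sqrt D$ and (3) applies, which gives (F2).

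If (F1) failed, a path of at most $6M$ edges would lead from a node infected by time $t-M^3\mu(x)$ to an uninfected node. Stop the path at its first uninfected node. One of its delays exceeds $M^2\mu(x)/6$, so $B(x,10M)$ contains a sluggish node. This contradiction proves the claim.

By these counts and (11), all but $CN/M$ nodes within distance $\ell$ of $I$ belong to $F$. Part (a) now follows from Proposition 2 and (11).

For (b), expansion provides $\ell=\ell(\eta,\Delta)$ such that at most $\eta|V|/2$ nodes are farther than $\ell$ from $I$. By (a), fewer than $\eta|V|$ nodes have different distances to $\hat v$ and $v^*$ when $R$ is large. Hence $\hat v=v^*$. ∎

### 5.4. Proof of Theorem 2

Rescale time so that $\lambda_0=1$.

**Lemma 4.** *There are constants $j\ge2$ and $s_0$, with $j$ an integer, such that the following holds. Let $u\ne v$, $\Lambda\ge1$ and $s\in\frac12\mathbb Z$ with $s\ge s_0$. Put $\rho_s=\lceil s\rceil+j$ and $n=|B(u,\rho_s)\setminus B(v,\rho_s)|$. There is an event, determined by $I$ and implying $I\not\subseteq B(v,\rho_s)$, with these properties:*

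*(i) If the source is $v$ and $t<p^{s+1/2}$, its probability is at most $e^{-\Lambda}$.*

*(ii) If the source is $u$, $p^s\le t<p^{s+1/2}$ and $n\ge C\Lambda$, its probability is at least $1-2e^{-cn^\gamma}$.*

Take $\Lambda=C_0\log\operatorname{vol}(\rho_s)+3\log\rho_s$, and say that $u$ *outruns* $v$ at $s$ when this event occurs. Let $\tilde v$ be an infected node that outruns all other infected nodes at a common value $s$, with $s$ as large as possible. If there is no such node, or if $N=1$, choose any infected node. When $N\ge2$, only finitely many values of $s$ can qualify.

Define $s^*\in\frac12\mathbb Z$ by $p^{s^*}\le t<p^{s^*+1/2}$, and put $\rho=\rho_{s^*}$. Then $R\le\rho\le R+C$, and $|B(v^*,R_+)|\le\operatorname{vol}(\rho)^{C_0}$.

By (i), the probability that some node of $B(v^*,R_+)$ outruns $v^*$ at some $s\ge s^*$ is at most $\sum_{s\ge s^*}\rho_s^{-3}\le CR^{-2}$. By (ii), $v^*$ outruns every other node of this ball at $s^*$, except with probability bounded by the last term of (6). Outside these two exceptional events, $I\subseteq B(v^*,R_+)$ implies $\tilde v=v^*$. Lemma 1 gives (6).

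The last assertion follows from $|B(v^*,R_+)|\le e^{CR}$. ∎

### 5.5. Proof of Theorem 3

Take $v^*$ to be the identity and write $B_r=B(v^*,r)$, so that $B(g,r)=gB_r$. Put $n_r(g)=|B_r\setminus gB_r|$. By submultiplicativity, $|B_r|=e^{\nu r+o(r)}$ for some $\nu\ge0$.

**Lemma 5.** *Let $g$ be any element other than the identity. Then:*

*(i) $n_r(g)\ge|B_{2r}|/(2|B_r|)$.*

*(ii) If $\Gamma\not\cong\mathbb Z$, then $n_r(g)>r$.*

*(iii) For $1\le k\le|B_r|/2$, at most $8k+1$ elements $g'$ satisfy $n_r(g')\le k$.*

**Part (a).** Here $\nu>0$, so the degree is at least three. Work on the events of Lemma 1 and Proposition 2.

Every geodesic $v^*=w_0,w_1,\dots$ of length at least $R_++R$ meets $F$ beyond distance $R_-$. Indeed, (F1) fails at $w_{R_-}$, because this node is infected by time $t/2$ and $t\ge R\mu(w_{R_-})/2$. At the endpoint, (F1) holds. Let $i>R_-$ be the first index at which it holds. Its failure at $w_{i-1}$ gives (F2) at $w_i$.

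Suppose that $\hat v\ne v^*$, and put $r=R_++2R$. By Lemma 5(i), $B_r\setminus\hat vB_r$ contains $e^{\nu r-o(R)}$ nodes outside $B_{r-R}$, uniformly in $\hat v$. A geodesic to any of them contains a front node beyond distance $R_-$, and that front node is closer to $v^*$ than to $\hat v$.

Each such front node serves at most $|B_{r-R_-}|$ endpoints. So there are at least $e^{\nu R_--o(R)}$ of them, which contradicts Proposition 2 for large $R$.

**Part (b).** Suppose first that $\Gamma\not\cong\mathbb Z$. The hypothesis of Theorem 2 holds for large $t$, by Lemma 5(i) when $\nu>0$ and by Lemma 5(ii) when $\nu=0$. By (ii) and (iii), the sum in (6) is at most
$$\sum_{k>\rho}(8k+1)e^{-ck^\gamma}+|B_\rho|^{C_0}e^{-c(|B_\rho|/2)^\gamma},$$
which tends to zero.

Now let $\Gamma\cong\mathbb Z$, so that spheres have bounded size, and take $\lambda_0=1$. For adjacent $u,v$, put $k=\lceil\log_pt\rceil$ and $X=B(u,k)\cup B(v,k)$. For either source $w\in\{u,v\}$ we have $B(w,k)\subseteq X\subseteq B(w,k+1)$. So $X$ is spanned by a breadth-first tree from $w$.

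For a large constant $i$, the delays of the tree edges with tails below level $k-i$ have total mean at most $t/4$. Their sum is therefore at most $t/2$ with probability at least $1/2$. The boundedly many remaining tree edges have total delay at most $t/2$ with probability at least $c$. The boundedly many edges leaving $X$ all have delay greater than $t$ with probability at least $c$.

These three events are independent. Thus $P(I=X)\ge c$ under both sources, and the two error probabilities of any estimator sum to at least $c$. ∎

### 5.6. Proof of Theorem 4

Definition 1 holds uniformly for $q\in[q_1,q_2]$ with $a=1/2$ and $A=3$. Here $g_h=qG_h$, where $G_h=\log\frac{h+2}{h+1}$. We apply (5) to candidates $(u,q)$, where $u\in I$ and $q$ lies on a grid of mesh $(M+2)^{-b-1}$ in $[q_1,q_2]$.

A witness for $(u,q)$ and $(v,q')$ has both distances in $[\sqrt D,3D]$ and is of one of two kinds, up to exchanging the candidates. In both cases $\sigma_x$ lies on a geodesic from $u$. We verify (1) for each kind.

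*First kind: $d(u,x)<d(v,x)$.* Take two consecutive edges of $\sigma_x$. If the distance from $v$ fails to increase along one of them, the discrepancy on that edge is at least $c/D$. Otherwise the discrepancies are $E_i=qG_{h+i}-q'G_{h'+i}$ for $i=0,1$, where $h'>h$. Then
$$E_0\frac{G_{h'+1}}{G_{h'}}-E_1=qG_h\left(\frac{G_{h'+1}}{G_{h'}}-\frac{G_{h+1}}{G_h}\right)\ge cD^{-3},$$
because the successive increments of $G_{h+1}/G_h$ are asymptotic to $h^{-2}$.

*Second kind: $d(u,x)=d(v,x)$ and $q-q'\ge1/D$.* No node of $\sigma_x$ is closer to $v$ than to $u$. So each discrepancy is at least $(q-q')G_h\ge cD^{-2}$.

Since $M^b\ge D^6$, condition (1) holds for both kinds.

Let $\bar q$ be the grid point nearest to $q^*$. By the perturbation clause of Lemma 2, the functions built for $(v^*,\bar q)$ satisfy (2) under the true rates. Section 5.2 therefore applies with this candidate in place of $v^*$. The grid adds only a polynomial factor to the union bound.

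Hence $F$ contains at most $\exp(R^{1-\varepsilon/3})$ nodes that are witnesses for $(v^*,\bar q)$ and $(\hat v,\hat q)$, or that lie within distance $\sqrt D$ of $v^*$ or $\hat v$. The proofs of Theorems 1 and 3(a) are unchanged.

The counts in those proofs also give $|F|\ge e^{cR}$; for Cayley graphs, run the count with any nonidentity element in place of $\hat v$. If $|\hat q-\bar q|\ge1/D$, every front node would be among the exceptional nodes just bounded, which is impossible. So $|\hat q-q^*|\le2/D\le C/R$. ∎

## 6. Discussion

The results have several limitations. Bounded degree excludes Erdős–Rényi and scale-free graphs, so the question in [1] about the former is not settled here. The exceptional set in Proposition 2 is too large to say anything about slow decay on lattices. An unknown base $p$ in exponential decay is not treated.

The rates depend on graph distance. On graphs with cycles this differs from a model in which they depend on the number of hops that the message actually traveled. Finally, the constants in our proofs are very large. We have run no simulations and make no claim about networks of moderate size.

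## 7. Conclusions

Decay helps source estimation without any tree structure. On bounded-degree expanders of minimum degree at least three, slow decay reveals the distance of almost every infected node from the source, even when a large fixed fraction of the network is infected. A constant rate does not. On Cayley graphs of infinite torsion-free groups, the source is recovered exactly under slow decay when the growth is exponential, and under exponential decay whenever the group is not $\mathbb Z$.

## Appendix A. Proof of Lemmas

We use the following bound, obtained by integrating the joint density over a simplex. If $Y$ is a sum of $k$ independent exponential variables with rates $\alpha_i$, then
$$e^{-r\max_i\alpha_i}\frac{\prod_i(r\alpha_i)}{k!}\le P(Y\le r)\le\frac{\prod_i(r\alpha_i)}{k!}.\tag{A1}$$

### A.1. Proof of Lemma 1

We have $t\lambda_R\le R+1$. Put $k=(C_0-1)R$. If $I\not\subseteq B(v^*,R_+)$, some self-avoiding path of $k$ edges starts at distance $R$, stays at distance at least $R$, and has total delay at most $t$. By (A1), this has probability at most $\Delta^{R+k}(R+1)^k/k!$. This is at most $e^{-R}$ for large $C_0$.

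For $c_0\le1/2$ we have $t\lambda_{R_-}\ge R/2$. A geodesic from $v^*$ of length at most $R_-$ thus has total delay above $t/2$ with probability at most $2^{R_-}e^{-R/8}$, by the exponential Markov inequality. A union bound over $B(v^*,R_-)$ finishes the proof when $c_0$ is small. ∎

### A.2. Proof of Lemma 2

Multiplying all rates by a constant only rescales time. So we assume $\alpha(x_1)=\beta(x_1)=1$, and all rates lie in $[1/2,2]$. Write $\alpha_i=\alpha(x_i)$ and $\alpha_y=\alpha(y)$. Put $J=2+(2b+1)(b+1)$. Constants in this proof depend only on $\Delta$ and $b$.

Consider the process on the *head* $\{y,x_1,\dots,x_J\}$, started when the pivot is infected. Kill it when the pivot or an infected head node transmits to the wall. Let $P_s^\alpha$ be its sub-probability law at time $s$.

The generator of this process has bounded size and is linear in the rates. So the Taylor coefficients of $P_s^\alpha(\xi)$ are polynomials in the rates of $\xi\cup\{x_0\}$, and each derivative in $s$ is bounded on $[0,\infty)$. The coefficients of order less than $|\xi|$ vanish. The coefficient of order $|\xi|$ is $1/|\xi|!$ times the sum, over infection orders of $\xi$, of the product of the jump rates.

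**Step 1: finding a discrepancy.** Let
$$e_j=\max\{|\alpha(w)-\beta(w)|:w\in\{y,x_0,\dots,x_j\}\}.$$
By (1), $e_2\ge m^{-b}/2$, while $e_J\le2$. For large $m$ there is therefore an index $j$ with $2\le j\le J-b-1$ such that
$$e_{j+b+1}\le\sqrt m\,e_j.\tag{A2}$$

Put $\zeta_i=\{x_1,\dots,x_i\}$. Define functions of the head state, and associated orders, by
$$f_0=\mathbf 1_{\xi=\{x_1\}}-\mathbf 1_{\xi=\{y\}},\quad n_0=2;\qquad f_i=\mathbf 1_{\xi=\zeta_i\cup\{y\}},\quad n_i=i+1\quad(i\ge1).$$
For all rates, $P_s(f_i)$ has no Taylor terms of order below $n_i$. Let $\Theta_i(\alpha)$ be the coefficient of $s^{n_i}$ in $P^\alpha_s(f_i)$, divided by the coefficient of $s^{n_i}$ in $P_s^\alpha(\zeta_{n_i})$. The latter equals $\alpha_0\cdots\alpha_{n_i-1}/n_i!$.

Comparing the total exit rates of the states $\{y\}$ and $\{x_1\}$ gives
$$\Theta_0(\alpha)=(\deg y-1)\alpha_y-(\deg x_1-1).$$
Summing over the two infection orders of $\{x_1,y\}$ gives
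$$\Theta_1(\alpha)=2\alpha_0+\mathbf 1\{y\sim x_1\}(1+\alpha_y).$$
For $i\ge2$,
$$\Theta_i(\alpha)=\frac{\Phi_i+\Phi_i'\alpha_i}{\alpha_0\cdots\alpha_i},$$
where $\Phi_i\ge c$ and $\Phi_i'\ge0$ are polynomials in $\alpha_y,\alpha_0,\dots,\alpha_{i-1}$. For $i=2$, this holds because $x_2$ cannot come first, so at most one node follows it. For $i\ge3$, the only neighbor of $x_i$ in the state must precede it, so $\Phi_i'=0$.

Solve these formulas successively for $\alpha_y,\alpha_0,1/\alpha_2,\dots,1/\alpha_j$. This gives $e_j\le C\max_{i\le j}|\Theta_i(\alpha)-\Theta_i(\beta)|$. Hence there is $i\le j$ with
$$\delta:=|\Theta_i(\alpha)-\Theta_i(\beta)|\ge ce_j\ge cm^{-b}.$$
Fix this $i$ and put $n=n_i\le j+1$.

**Step 2: cancelling higher terms.** The series $P_s^\beta(\zeta_l)$ starts at order $l$, with a coefficient bounded below. A triangular system therefore gives bounded numbers $a_n=\Theta_i(\beta),a_{n+1},\dots,a_{n+b}$ such that
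$$\psi=f_i-\sum_{l=n}^{n+b}a_l\mathbf 1_{\xi=\zeta_l}\quad\text{satisfies}\quad P_s^\beta(\psi)=O(s^{n+b+1}).$$
By (A2), the coefficients of $P_s^\alpha(\psi)$ of orders $n+1,\dots,n+b$ are $O(\sqrt m\,\delta)$. Define
$$f=\operatorname{sgn}\big(\Theta_i(\alpha)-\Theta_i(\beta)\big)\,\psi-\tfrac{\delta}{2}\mathbf 1_{\xi=\zeta_n}.$$
By Taylor's theorem, for every $s\ge0$ both $P_s^\alpha(f)$ and $-P_s^\beta(f)$ are at least
$$c\delta s^n-C\sqrt m\,\delta\sum_{l=1}^bs^{n+l}-Cs^{n+b+1}.\tag{A3}$$

A relative perturbation of the rates by $m^{-b-1}$ leaves the coefficients below order $n$ equal to zero. It changes those of orders $n,\dots,n+b$ by $O(\delta/m)$. So (A3) survives such a perturbation, as does the argument below.

Extend $f$ to subsets of $U$ by evaluating it on the head when the pivot is infected, and setting it to zero otherwise.

**Step 3: the long path keeps the pivot young.** We treat $\alpha$; the argument for $\beta$ is the same. Let $\varphi$ be the sub-probability density of the time at which the pivot is infected before killing. It is a constant multiple of a convolution
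$$e^{-k_1\cdot}*\dots*e^{-k_m\cdot},$$
where the $k_l>0$ are the total exit rates of the successive states and $k_1=\alpha(z)$. Hence $e^{k_1r}\varphi(r)$ is nondecreasing. Rescaling the simplex of integration shows that $\varphi(r)/r^{m-1}$ is nonincreasing.

Let $\kappa$ be the total rate from $x_{-m+1},\dots,x_{-1}$ into the wall. Each of these nodes has a wall neighbor, since its degree is at least three. Thus $\kappa\le Cm$ and $\kappa':=\kappa-k_1\ge m/4$. Put $w(s)=\varphi(r-s)e^{-\kappa s}\mathbf 1\{s<r\}$. Then
$$Q_r^\alpha(f)=\int_0^\infty w(s)P_s^\alpha(f)\,ds,\qquad Q^\alpha_r(x_0\in\xi)\le\int_0^\infty w(s)\,ds.$$

The function $w(s)e^{\kappa's}$ is nonincreasing. Integration by parts therefore gives
$$\int w(s)s^{l+1}\,ds\le\frac{l+1}{\kappa'}\int w(s)s^l\,ds\qquad(l\ge0).$$
Inserting (A3), we obtain for large $m$
$$Q_r^\alpha(f)\ge\big(c\delta-C\delta m^{-1/2}-Cm^{-b-1}\big)\int w(s)s^n\,ds\ge cm^{-b}\int w(s)s^n\,ds.$$

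Finally, put $s_1=\min\{r,1\}/(2m)$. For $s\le s_1$,
$$w(s)\ge w(0)(1-s/r)^{m-1}e^{-\kappa s}\ge c\,w(0).$$
Also $\int w\le w(0)/\kappa'\le w(0)$. Hence $\int w(s)s^n\,ds\ge cs_1^{n+1}\int w$. Divide $f$ by a constant so that $|f|\le1$. Then (2) holds with $K=J+b+2$ for large $m$. ∎

### A.3. Proof of Lemma 3

Write $\tau_w=\min\{T(w),t\}$. On the event that the snapshot is a given finite set $I$, the infection times have density
$$\prod_{x\in I\setminus\{v^*\}}\Big(\sum_{w\sim x:\ \tau_w<\tau_x}\lambda^{v^*}(w)\Big)\ \prod_{(w,x)}\exp\big(-\lambda^{v^*}(w)(\tau_x-\tau_w)_+\big),$$
where the second product runs over directed edges.

The conditioning determines which probes are sealed. For a sealed probe, the density vanishes unless every infected interior node is infected after the door. On that domain, the factors involving its interior times are exactly the density of the killed process started at $T(z)$. They involve no other interior. The conditional density therefore factorizes as claimed. ∎

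### A.4. Proof of Lemma 4

Define $\vartheta>0$ by $1-2\vartheta=p^{-1/4}$. Choose integers $i_0<i_1$ with $p^{i_0}\ge\Delta$ and $p^{1/2-i_1}/(p-1)\le\vartheta/8$, and put $s_0=i_1+2$. The integer $j$ will be chosen last.

**The event.** Consider the nodes $x\in B(u,\rho_s)\setminus B(v,\rho_s)$ with $d(u,x)>j$. Call $x$ *outer* if $d(u,x)>\rho_s-i_0$, and *inner* otherwise. From the more numerous kind, select a maximal set $X$ with mutual distances greater than $2(j+i_1+2)$. Its size $k$ is at least $cn-C$.

For $x\in X$, fix a geodesic from $u$ to $x$, ending in $x_0,\dots,x_j=x$. Its wall consists of the neighbors of $x_1,\dots,x_j$ that are off the geodesic. An inner node is *marked* if it is infected. An outer node is *marked* if it is infected and its wall is uninfected. Put
$$\Pi=\frac1{j!}\prod_{i=0}^{j-1}p^{s-\lceil s\rceil-i},\qquad \pi=\begin{cases}p^{-j/2}\Pi&\text{in the outer case},\\ \Delta^jp^{-j/2}\Pi&\text{in the inner case}.\end{cases}$$
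The event is that at least $2\pi k+\Lambda$ nodes of $X$ are marked.

**Proof of (i).** On any path $w_0,\dots,w_j=x$ we have $d(v,w_i)\ge\lceil s\rceil+1+i$. By (A1), a self-avoiding such path has total delay at most $t$ with probability at most $p^{-j/2}\Pi$.

The infection path to a marked outer node must end in $x_0,\dots,x_j$. For an inner node there are at most $\Delta^j$ possible endings. So each mark implies an event of probability at most $\pi$ that depends only on the delays inside $B(x,j)$. These events are independent, and (7) gives (i).

**Proof of (ii).** Call an edge *early* if its tail is at distance less than $\lceil s\rceil-i_1$ from $u$. A node $x\in X$ is marked if the following all hold:

1. The non-early edges of $x_0,\dots,x_j$ have total delay at most $(1-2\vartheta)t$.
2. The other non-early edges of its geodesic have total delay at most $\vartheta t$.
3. If $x$ is outer, every edge into its wall has delay greater than $t$.
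4. The early edges of its geodesic have total delay $Y_x\le\vartheta t$.

We have $t\lambda^u(x_i)\ge p^{s-\lceil s\rceil-i}$, with an extra factor $\Delta$ in the inner case. Lower the rates to these values and apply (A1). Condition 1 then has probability at least $e^{-\Delta}p^{j/4}\pi$.

Condition 2 concerns at most $i_1$ edges, each of rate at least $1/t$. Condition 3 concerns non-early edges of total rate at most $t^{-1}\Delta^2\sum_{i\ge1}p^{i_0+3-i}$. So both have probability bounded below independently of $j$.

Conditions 1–3 involve disjoint sets of edges. We can therefore fix $j$ so that they hold together with probability at least $16\pi$. They are independent over $x\in X$, and independent of the early edges.

For condition 4, write $t^{-1}\sum_{x\in X}Y_x=\sum_ec_eE_e$, where the $E_e$ are independent mean-one exponential variables. The choice of $i_1$ gives $\sum_ec_e\le k\vartheta/8$. For an edge whose tail is at distance $h$ from $u$,
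$$c_e\le p^{h-s}\min\{k,\Delta^{\rho_s-h}\}\le p^{h-s}k^{1-\gamma}p^{\rho_s-h}\le Ck^{1-\gamma}.$$
Apply the exponential Markov inequality with parameter $1/(2\max_ec_e)$. It gives $\sum_xY_x\le k\vartheta t/2$ with probability at least $1-e^{-ck^\gamma}$. In that case at least $k/2$ nodes satisfy condition 4.

Given the early edges, (7) then yields at least $3\pi k$ marks with probability at least $1-e^{-\pi k}$. Now that $j$ is fixed, $\pi$ is bounded below. So $n\ge C\Lambda$ implies $k\ge cn$ and $\pi k\ge\Lambda$, which proves (ii). ∎

### A.5. Proof of Lemma 5

(i) Since $g$ has infinite order, $B_r$ splits into maximal progressions $\{x,gx,\dots,g^{l-1}x\}$. Their first terms are exactly the elements of $B_r\setminus gB_r$, so there are $n_r(g)$ of them. Any two progressions $X,X'$ satisfy $|X^{-1}X'|\le|X|+|X'|$. Summing over all pairs gives
$$|B_{2r}|=|B_r^{-1}B_r|\le2n_r(g)|B_r|.$$

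(ii) A torsion-free group with an infinite cyclic subgroup of finite index is isomorphic to $\mathbb Z$. So the graph of right cosets of $\langle g\rangle$ is infinite and connected. The ball $B_r$ meets at least $r+1$ cosets, and each of them contains a progression.

(iii) We use Kemperman's inequality [13]: finite nonempty subsets $X,Y$ of a torsion-free group satisfy $|XY|\ge|X|+|Y|-1$.

Let $\Gamma_k=\{g':n_r(g')\le k\}$. Since $\sum_{g'}|B_r\cap g'B_r|=|B_r|^2$, we have $|\Gamma_{|B_r|/2}|\le2|B_r|$. Put $l=\lfloor|B_r|/(2k)\rfloor\ge|B_r|/(4k)$. The function $n_r$ is subadditive, so every product of $l$ elements of $\Gamma_k$ lies in $\Gamma_{|B_r|/2}$. Kemperman's inequality gives $l(|\Gamma_k|-1)\le2|B_r|$, and hence $|\Gamma_k|\le8k+1$. ∎
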